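# Optimal Codebooks Sample the Posterior: The Error of K-Winner Machines on High-Dimensional Gaussian Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A K-winner machine (KWM) positions its prototypes by unsupervised vector quantization and labels them afterwards. The paper determines what this design costs in accuracy on spherical Gaussian classes with a common variance and fixed means. The dimension $D$ and the number $N$ of prototypes tend to infinity, with $(\ln N)/D\to R<\infty$, and the codebook is any one whose total distortion is within $o(1)$ of the minimum. We prove that the $k$ best-matching prototypes, projected onto the span of the means, become independent samples from an explicit posterior distribution. This gives the exact limiting error, which exceeds the Bayes error for every $R$, even with unlimited training data. For symmetric classes and subexponential $N$, the limit is the Cover–Hart nearest-neighbor error, and the error at each agreement level is explicit. For two equiprobable classes, an excess error $\varepsilon$ requires $N^{2/D}=\Omega(1/\varepsilon)$, and the tolerance $o(1)$ cannot be relaxed to $O(1)$.**

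***Index Terms*—Lower bounds, nearest-neighbor error, pattern classification, Poisson limit, vector quantization.**

## I. Introduction

THE POSITIONS of its prototypes decide how accurate a prototype classifier can be. The K-winner machine (KWM) of Ridella, Rovetta, and Zunino [1] chooses them by vector quantization (VQ), without looking at classes. It then labels each prototype by the predominant class in its cell. The number of best-matching prototypes that agree on a pattern serves as a confidence level. The bounds proposed in [1] concern the gap between training and test error, and they do not involve the data dimension. They leave open how small the errors themselves can be.

In a fixed dimension, classifiers of this kind approach the Bayes error when the sample and the codebook grow suitably [2]. Much less is known about optimal codebooks of moderate size. Levrard [3] analyzes Gaussian mixtures with one prototype per component, and remarks that for other codebook sizes the optimal positions are not understood. Recent work on mixture sources [4], [5] studies their rate–distortion behavior, and [5] uses posterior sampling of the component label for that purpose. To our knowledge, no earlier result gives the classification error of optimal codebooks when both dimension and size grow.

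The present paper computes that error for spherical Gaussian classes with fixed means. The result holds for every sequence of codebooks of unbounded, at most exponential size whose distortion is within $o(1)$ of the minimum. The winning prototype turns out to *sample* from a posterior distribution, where a Bayes classifier would *maximize* it. Hence neither more data nor better minimization of the distortion can bring the KWM to the Bayes error.

The closest idea is due to Donoho [6] and to Weissman and Ordentlich [7]: a good lossy code, tuned to the noise level, reproduces a noisy sequence as if it sampled from the posterior. Those results concern averages over many coordinates and need only first-order optimality. A class label is a single variable. Its effect on the distortion is bounded, whereas the total distortion has order $D$. Theorem 4 shows that even optimality within a constant does not determine the error.

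The proof therefore works at the $o(1)$ scale. Its first step is an inequality for the area left uncovered by spherical caps. Hoehner and Kur [8] proved such an inequality for $\exp(o(\sqrt D))$ equal, antipodal caps, and Mulgund [9] proved a related exact comparison for Gaussian maxima. We need unequal caps, so a proof is included. The inequality and the resulting value of the optimal distortion are only intermediate steps. The classification results come from the equality case, which forces a Poisson structure on the prototypes near a pattern.

Section II defines the model. Section III states the limit law and its consequences. Section IV applies them to two testbeds, and Section V discusses their scope. Proofs are given in the Appendices.

## II. The K-Winner Machine on Gaussian Classes

### A. The Data Distribution

Fix $N_c\ge2$ distinct means $m_1,\dots,m_{N_c}\in\mathbb R^r$ and positive class probabilities $P_1,\dots,P_{N_c}$. A pattern of class $Y$ is
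$$X=(S,Z)\in\mathbb R^r\times\mathbb R^d,\qquad D=r+d,$$
where $S\sim\mathcal N(m_Y,I_r)$ and $Z\sim\mathcal N(0,I_d)$ is independent of $(S,Y)$. Up to a rotation and a change of scale, this is a general mixture of spherical Gaussians with a common variance. We use the following notation:

- $\varphi_v$ is the density of $\mathcal N(0,vI_r)$;
- $p(s)=\sum_cP_c\varphi_1(s-m_c)$ is the density of $S$;
- $\eta_c(s)=P_c\varphi_1(s-m_c)/p(s)$ is the posterior probability of class $c$;
- $e_B=1-\mathbb E\max_c\eta_c(S)$ is the Bayes error;
- $e_{NN}=1-\mathbb E\sum_c\eta_c(S)^2$ is the large-sample nearest-neighbor error of Cover and Hart [10].

None of these quantities depends on $D$.

### B. Training Procedure

A codebook $W=(w_1,\dots,w_N)$ has distortion
$$E(W)=\mathbb E\min_i\|X-w_i\|^2. \tag{1}$$
Let $E^*$ be the infimum of (1) over codebooks of size $N$. A sequence of codebooks is *admissible with rate $R$* if
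$$D\to\infty,\quad N\to\infty,\quad \frac{\ln N}{D}\to R\in[0,\infty),\quad E(W)-E^*\to0. \tag{2}$$
Rate $R=0$ covers all subexponential growth of $N$, however slow. Throughout,
$$\delta=e^{-2R}\in(0,1].$$

*Calibration* gives $w_i$ the most probable class $c_i$ in its cell. This is the training procedure of [1] with unlimited data and perfect optimization. Indeed, for fixed $D$ and $N$, the distortion of an empirically optimal codebook converges to $E^*$ [11].

### C. Run-Time Operation

Write $a_i\in\mathbb R^r$ for the first $r$ coordinates of $w_i$. Let $(1),(2),\dots$ index the prototypes in order of increasing distance from $X$, with ties broken by index.

The $k$-winner classifier ($k$WC) outputs $c_{(1)}$ if $c_{(1)}=\dots=c_{(k)}$, and otherwise discards the pattern. The KWM always outputs $c_{(1)}$, so its error is that of the 1WC. Its confidence level $K$ is the largest $k$ for which the pattern is not discarded.

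## III. Theory for Optimal Codebooks

### A. Limit Law of the Winners

Consider the mixture
$$\nu=\sum_cP_c\,\mathcal N\big(m_c,(1-\delta)I_r\big). \tag{3}$$
If $A\sim\nu$, then adding independent $\mathcal N(0,\delta I_r)$ noise to $A$ gives a vector with density $p$. The posterior law of $A$ given that vector is
$$Q(da\mid s)=\frac{\varphi_\delta(s-a)\,\nu(da)}{p(s)}=\sum_c\eta_c(s)\,\mathcal N\big(\delta m_c+(1-\delta)s,\ \delta(1-\delta)I_r\big). \tag{4}$$
Given $(S,Y)$, let $A_1,A_2,\dots$ be independent with law $Q(\cdot\mid S)$.

*Theorem 1:* For every admissible sequence, the empirical distribution of $a_1,\dots,a_N$ converges weakly to $\nu$. For every fixed $k$,
$$(S,Y,a_{(1)},\dots,a_{(k)})\ \Rightarrow\ (S,Y,A_1,\dots,A_k).$$

When $R=0$, the projected prototypes gather at the class means, in the proportions $P_c$. Each winner lies near $m_c$ with probability $\eta_c(S)$, independently of the other winners. The codebook is deterministic, and this randomness is supplied by the uninformative coordinates $Z$.

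### B. Error of the Calibrated Classifier

Define
$$g_c(a)=\int\eta_c(s)\,\varphi_\delta(s-a)\,ds,\qquad e(R)=1-\mathbb E\max_cg_c(A_1). \tag{5}$$
Thus $g_c(A_1)=\mathbb P(Y=c\mid A_1)$.

*Theorem 2:* For every admissible sequence, the following hold.

1) The error of the calibrated KWM converges to $e(R)$. Under any other labeling of the prototypes, the error is at least $e(R)-o(1)$.

2) The function $e$ is nonincreasing, $e(R)>e_B$ for every finite $R$, and $e(R)\to e_B$ as $R\to\infty$.

3) Suppose that $c\mapsto g_c(a)$ has a unique maximizer $c^*(a)$ for $\nu$-almost every $a$, which is always true when $R>0$. Then, after calibration,
$$(S,Y,c_{(1)},\dots,c_{(k)})\ \Rightarrow\ (S,Y,c^*(A_1),\dots,c^*(A_k)).$$

Part 1) is a lower bound for every calibration method. Part 3) determines the limiting acceptance and error rates of every $k$WC.

### C. Relevance to the Confidence Level

Call the classes *symmetric* if they are equiprobable and the isometries preserving the set of means act transitively on that set. Put
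$$\gamma_k=\mathbb E\sum_c\eta_c(S)^k. \tag{6}$$

*Theorem 3:* For symmetric classes and a calibrated admissible sequence with $R=0$, the following hold.

1) The KWM error converges to $e_{NN}$.

2) The $k$WC accepts with limiting probability $\gamma_k$. Its error rate on accepted patterns converges to
$$\pi(k)=1-\gamma_{k+1}/\gamma_k. \tag{7}$$

3) The error rate on patterns with $K=k$ converges to
$$1-\frac{\gamma_{k+1}-\gamma_{k+2}}{\gamma_k-\gamma_{k+1}}. \tag{8}$$
Both (7) and (8) are strictly decreasing in $k$.

4) The error of a plurality vote among the $k$ winners tends to $e_B$ when first $D\to\infty$ and then $k\to\infty$.

The quantities in 2) are the classical limits for a unanimous vote of $k$ nearest *training patterns* [12]. In this regime a prototype is worth exactly one noisy training label, however many patterns were used to calibrate it.

Theorem 3 also supports the confidence mechanism. The monotonicity theorem in [1] concerns a bound on the number of errors, and the improvement of the error rate with $K$ was observed there experimentally. Part 3) proves that improvement in the present setting. Moreover, (7) can be estimated from acceptance counts, without test labels.

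## IV. Results on Gaussian Testbeds

### A. The Three-Gaussian Problem

The artificial testbed of [1] has three equiprobable spherical Gaussians centered at the vertices of an equilateral triangle. In the intermediate planar experiment of [1, Table I], the test errors are 6.15% for the Bayes rule, 6.88% for the 1WC, and 9.15% for the nearest-neighbor rule. Calibration thus removes most of the nearest-neighbor excess.

These classes are symmetric. Append noise coordinates of the same variance, and use admissible codebooks of subexponential size. By Theorem 3, the whole advantage disappears: the KWM error tends to the large-sample nearest-neighbor error of the planar problem. Three prototypes at the class means would still attain the Bayes error.

### B. The Two-Gaussian Problem

Take $r=1$ and two equiprobable classes with means $\pm m$, where $m>0$. For $m=1$, one has $e_B\approx0.159$ and $e(0)=e_{NN}\approx0.225$.

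*Theorem 4:* For the two-Gaussian problem, the following hold.

1) As $R\to\infty$,
$$e(R)-e_B\sim\tfrac12\,m\,\varphi_1(m)\,e^{-2R}. \tag{9}$$
Consequently there is $C_m>0$ with the following property. If $D,N\to\infty$, $E(W)-E^*\to0$, and the KWM error is at most $e_B+\varepsilon$, then $\liminf N^{2/D}\ge C_m/\varepsilon$.

2) As $m\to\infty$, $e(0)/e_B\to\pi/2$.

3) If $D,N\to\infty$ and $(\ln N)/D\to R<\infty$, there are codebooks with $E(W)\le E^*+2\delta\ln2+o(1)$ whose calibrated KWM has error exactly $e_B$.

Part 1) quantifies the exponential number of prototypes needed to remove the excess error. Part 3) shows that the last condition in (2) cannot be weakened to $O(1)$. It also identifies the cause of the excess: the Bayes error is available at a bounded cost in a distortion of order $D$, and an optimal quantizer does not pay that cost.

## V. Discussion and Conclusion

For the Gaussian classes and admissible codebooks considered here, the KWM has an exactly computable error floor above the Bayes error. Sharper generalization bounds, larger samples, and better calibration cannot lower it. Theorems 3 and 4 exhibit two ways around it in symmetric problems: voting among the winners, or giving up a constant amount of distortion.

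The results are asymptotic and carry no rate of convergence. They assume fixed means and a common spherical covariance. They concern nearly global minimizers of (1), and make no claim about local minima returned by a particular VQ algorithm. The exact tradeoff between a constant excess distortion and the attainable error remains open.

## Appendix A: Spherical Caps Near a Random Point

Let $d,N\to\infty$ with $(\ln N)/d\to R$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$. Let $u_1,\dots,u_N$ be arbitrary unit vectors, depending on $d$, and put $x_i=\langle\theta,u_i\rangle$.

Let $T_i$ be $N$ times the normalized area of the cap that is centered at $u_i$ and has $\theta$ on its boundary. Each $T_i$ is uniform on $[0,N]$. Hence an interval of length $t$ contains at most $t$ of the $T_i$ on average.

Define $h$ by $\mathbb P(x_1\ge h)=1/N$, and set
$$\chi=\frac{(d-3)h}{1-h^2},\qquad V_i=\chi(h-x_i).$$
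Let $e_i$ be the normalized projection of $u_i$ onto $\theta^\perp$. The *overlap* of $i$ and $j$ is
$$q_{ij}=\langle e_i,e_j\rangle=\frac{\langle u_i,u_j\rangle-x_ix_j}{\sqrt{(1-x_i^2)(1-x_j^2)}}. \tag{10}$$

*Lemma 1:* One has
$$1-h^2\to\delta,\qquad \chi h\to\infty,\qquad dh/\chi\to\delta,\qquad \sqrt d/\chi\to0. \tag{11}$$
Moreover, $T_i=\tau(V_i)$ for a nondecreasing function $\tau$ such that $\tau(v)\to e^v$ locally uniformly and, for large $d$, $\tau(v)\le2e^v$ for all $v$. The density of $V_i$ is log-concave.

*Proof:* The density of $x_1$ is proportional to $e^{l(x)}$, where $l(x)=\frac{d-3}2\ln(1-x^2)$. For fixed $x\in(0,1)$, Laplace's method gives $d^{-1}\ln\mathbb P(x_1\ge x)\to\frac12\ln(1-x^2)$. Hence $1-h^2\to\delta$. Since $\sqrt d\,x_1\Rightarrow\mathcal N(0,1)$ and $N\to\infty$, also $dh^2\to\infty$. The remaining limits in (11) follow.

The function $l$ is concave, $l'(h)=-\chi$, and $l''=O(d)=o(\chi^2)$ near $h$. Therefore $\exp(l(h-v/\chi)-l(h))$, extended by zero, is at most $e^v$ and converges to $e^v$. The value $\tau(v)$ is the integral of this function over $(-\infty,v]$, divided by its integral over $(-\infty,0]$. Dominated convergence completes the proof. Q.E.D.

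The next lemma is in the spirit of Talagrand's positivity principle for overlaps [13].

*Lemma 2:* For all $M,\epsilon>0$, the probability that some $i\ne j$ satisfy $T_i,T_j\le M$ and $q_{ij}\le-\epsilon$ tends to zero.

*Proof:* By Lemma 1, $\mathbb P(\min_iV_i<-M)\le2e^{-M}$. It therefore suffices to treat, for every $M$ and $\epsilon<1$, the event $B$ that some pair satisfies $|V_i|,|V_j|\le M$ and $q_{ij}\le-\epsilon$.

Fix $t>0$ and put $\sigma=\sqrt{t/(\chi h)}\to0$. Let $\theta'=\theta\cos\sigma+\omega\sin\sigma$, where $\omega$ is a uniform unit vector in $\theta^\perp$. The pair $(\theta,\theta')$ is exchangeable. Denoting values at $\theta'$ by primes,
$$V_i'-V_i=\chi x_i(1-\cos\sigma)-\chi\sin\sigma\sqrt{1-x_i^2}\,\langle\omega,e_i\rangle .$$
By (11), uniformly over bounded $V_i$, the right side equals
$$t/2+o(1)-(\sqrt t+o(1))\sqrt{d-1}\,\langle\omega,e_i\rangle .$$
Thus, given $\theta$, two such increments are asymptotically jointly Gaussian, with mean $t/2$, variance $t$, and correlation $q_{ij}$. The same holds with $\theta$ and $\theta'$ exchanged.

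Let $B'$ be the event that a pair witnessing $B$ also has $V_i'$ and $V_j'$ in $[t/2-t^{2/3},\,t/2+t^{2/3}]$. For large $t$, and then large $d$, one has $\mathbb P(B')\ge\mathbb P(B)/2$. For such a pair, $x_i,x_j,x_i',x_j'$ all equal $h+o(1)$, so (10) gives $q_{ij}'\le-\epsilon/2$.

Now condition on $\theta'$. Except with probability $2/t$, at most $te^{t/2+t^{2/3}}$ indices have $V_i'$ in the stated interval. Take two of them with $q'_{ij}\le-\epsilon/2$. Then $V_i+V_j$ is asymptotically Gaussian, with mean at least $2t-2t^{2/3}$ and variance at most $2t(1-\epsilon/2)$. To witness $B$, this sum must be at most $2M$. A union bound gives
$$\limsup_d\mathbb P(B')\le\frac2t+t^2e^{t+2t^{2/3}}\exp\left(-\frac{(t-t^{2/3}-M)^2}{t(1-\epsilon/2)}\right).$$
The right side tends to zero as $t\to\infty$. Q.E.D.

We say that *the overlaps vanish* if the conclusion of Lemma 2 holds with $|q_{ij}|\ge\epsilon$ in place of $q_{ij}\le-\epsilon$.

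A family $f=(f_1,\dots,f_N)$ of functions $[0,\infty)\to[0,1]$ is *regular with support $\ell$* if:

- every $f_i$ vanishes on $[\ell,\infty)$, where $\ell$ is fixed;
- the Lipschitz constants of the $f_i$ are bounded, uniformly in $i$ and $d$;
- the integrals $I_i=\int f_i$ are bounded away from zero, uniformly in $i$ and $d$.

For such a family and a fixed $L\ge4\ell$, define
$$\Pi(f)=\mathbb E\prod_i\big(1-f_i(T_i)\big),\qquad \hat f_i(t)=\frac{2I_i}L\Big(1-\frac tL\Big)^+ .$$
The family $\hat f$ is regular and nonincreasing, and has the same integrals as $f$. Also $\hat f_i\le2\ell/L\le1/2$.

*Lemma 3:* Let $f$ be regular.

a) If the overlaps vanish, then $\Pi(f)-\Pi(\hat f)\to0$.

b) Suppose that the $f_i$ are nonincreasing. Given $\epsilon,M>0$, let $B$ be the event that at most $M$ indices have $T_l\le L$, and that some $i\ne j$ satisfy
$$T_i,T_j\in[\epsilon,L/4],\qquad I_i,I_j\ge\epsilon,\qquad q_{ij}\ge\epsilon .$$
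Then $\Pi(f)\ge\Pi(\hat f)+b\,\mathbb P(B)-o(1)$, where $b>0$ depends only on $\epsilon$, $M$, and $L$.

*Proof:* Let $J(T)$ be the derivative of $T_i$ with respect to the angle $\psi$ between $\theta$ and $u_i$, as a function of $T=T_i$. It is proportional to $\sin^{d-2}\psi$, so $J'(T)=(d-2)\cot\psi$. Hence $J$ is concave and increasing on $[0,N/2]$, with $J(0)=0$. On that range,
$$\min(1,t'/t)\le J(t')/J(t)\le\max(1,t'/t). \tag{12}$$

Put $f^\alpha=(1-\alpha)f+\alpha\hat f$ and $F_i(t)=\int_0^t(f_i-\hat f_i)$. The function $F_i$ vanishes at $0$ and on $[L,\infty)$. Differentiation gives
$$\frac d{d\alpha}\Pi(f^\alpha)=\sum_i\mathbb E\Big[F_i'(T_i)\prod_{j\ne i}\big(1-f_j^\alpha(T_j)\big)\Big].$$
In polar coordinates about $u_i$, the variable $T_i$ is uniform and independent of the meridian through $\theta$. Along that meridian, $dT_j/dT_i=q_{ij}J(T_j)/J(T_i)$. Integration by parts in $T_i$ yields
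$$-\frac d{d\alpha}\Pi(f^\alpha)=\mathbb E\sum_{i\ne j}q_{ij}H_{ij}, \tag{13}$$
where
$$H_{ij}=-F_i(T_i)\,(f_j^\alpha)'(T_j)\,\frac{J(T_j)}{J(T_i)}\prod_{l\ne i,j}\big(1-f_l^\alpha(T_l)\big).$$
Note that $H_{ij}=0$ unless $T_i,T_j\le L$.

We claim that, for fixed $\alpha_0\in(0,1/2)$, the sums $\sum_{i\ne j}|H_{ij}|$ are uniformly integrable over large $d$ and $\alpha\in[\alpha_0,1]$. Write $y_l=f_l^\alpha(T_l)$. For $T_i,T_j\le L$, there is a constant $C$ such that
$$|F_i(T_i)|\,J(T_j)/J(T_i)\le Cy_i .$$
If $T_i\le L/2$, the left side is at most $L$, by (12) and $|F_i(t)|\le t$, while $y_i\ge\alpha_0I_i/L$. If $T_i>L/2$, the ratio is at most $2$, and $F_i(T_i)=\int_{T_i}^\infty\hat f_i\le L\hat f_i(T_i)\le Ly_i/\alpha_0$.

Next fix $\zeta>0$. The derivative $(f_j^\alpha)'(T_j)$ is always bounded. When $T_j\le L-\zeta$, its absolute value is at most $C_\zeta y_j$, because $y_j$ is then bounded away from zero. For numbers $y_l\in[0,1]$,
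$$\sum_{i:\,i\ne j}y_i\prod_{l\ne i,j}(1-y_l)\le1,\qquad \sum_{i\ne j}y_iy_j\prod_{l\ne i,j}(1-y_l)\le2,$$
as one sees by reading the $y_l$ as probabilities of independent events. Therefore
$$\sum_{i\ne j}|H_{ij}|\le2CC_\zeta+C'\,\#\{j:L-\zeta<T_j\le L\},$$
with $C'$ independent of $\zeta$. The last count has mean at most $\zeta$, which proves the claim.

Also $|\Pi(f^{\alpha_0})-\Pi(f)|\le\alpha_0L$. If the overlaps vanish, uniform integrability makes (13) tend to zero uniformly on $[\alpha_0,1]$. Letting $\alpha_0\to0$ proves a).

For b), monotonicity gives $\int_0^tf_i\ge4I_it/L$ for $t\le L/4$. Hence $F_i(t)\ge2I_it/L$ on that range. Beyond it, $F_i(t)=\int_t^\infty\hat f_i\ge0$. Thus every $H_{ij}\ge0$. By Lemma 2 and uniform integrability, the terms of (13) with $q_{ij}<0$ contribute $o(1)$.

On $B$, and for $\alpha\ge1/2$, the witnessing pair satisfies
$$F_i(T_i)\ge\frac{2\epsilon^2}L,\qquad -(f_j^\alpha)'(T_j)\ge\frac\epsilon{L^2},\qquad \frac{J(T_j)}{J(T_i)}\ge\frac{4\epsilon}L .$$
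The product in $H_{ij}$ is at least $4^{-M}$, since $f_l^\alpha\le3/4$. Integrating (13) and letting $\alpha_0\to0$ proves b). Q.E.D.

*Lemma 4:* Let $\lambda_1,\dots,\lambda_N\ge0$ be uniformly bounded, with average $\bar\lambda$. Then
$$\mathbb P(T_i>\lambda_i\text{ for all }i)\ge e^{-\bar\lambda}-o(1). \tag{14}$$
Suppose that equality holds up to $o(1)$, and that $\lim_{\epsilon\to0}\limsup_dN^{-1}\#\{i:\lambda_i<\epsilon\}=0$. Then the overlaps vanish.

*Proof:* Let $f$ be regular and nonincreasing, with average integral $\bar I$. We have $\ln(1-\hat f_i)\ge-\hat f_i/(1-2\ell/L)$. Lemma 3b) and Jensen's inequality therefore give
$$\Pi(f)\ge\exp\big(-\bar I/(1-2\ell/L)\big)-o(1).$$
Since $L$ is arbitrary,
$$\Pi(f)\ge e^{-\bar I}-o(1). \tag{15}$$

Now let $f_i$ equal $1$ on $[0,\lambda_i]$ and decrease linearly to $0$ at $\lambda_i+\zeta$, where $0<\zeta\le1$. The support $\ell$ can be chosen independently of $\zeta$. Let $B_0\subseteq B$ be the event defined as in Lemma 3b), but with the condition $\lambda_i,\lambda_j\ge\epsilon$ in place of $I_i,I_j\ge\epsilon$. Apply Lemma 3b) to $f$, and (15) to $\hat f$:
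$$\mathbb P(T_i>\lambda_i\text{ for all }i)\ge\Pi(f)\ge e^{-\bar\lambda-\zeta/2}+b\,\mathbb P(B_0)-o(1).$$
Neither $b$ nor $B_0$ depends on $\zeta$. Letting $\zeta\to0$ proves (14), and shows that equality forces $\mathbb P(B_0)\to0$.

The probability that some pair has $T_i,T_j\le L/4$ and $q_{ij}\ge\epsilon$ is at most
$$\mathbb P(B_0)+\frac LM+\epsilon+\frac L{4N}\#\{i:\lambda_i<\epsilon\}.$$
This event grows as $\epsilon$ decreases. Letting $d\to\infty$, $M\to\infty$, and $\epsilon\to0$ shows that its probability tends to zero for every fixed $\epsilon$. As $L$ is arbitrarily large, Lemma 2 completes the proof. Q.E.D.

## Appendix B: Proofs of Theorems 1, 2, 3, and 4

Write $Z=\rho\theta$ and $w_i=(a_i,\beta_iu_i)$, with $\rho,\beta_i\ge0$ and unit vectors $\theta,u_i$. The radius acts as one more signal coordinate, so we define
$$\tilde S=\big(S,\ h(\rho-\sqrt d)\big),\qquad \tilde a_i=\big(a_i,\ \beta_i-h\sqrt d\big)\in\mathbb R^{r+1}.$$
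The pair $(\tilde S,Y)$ is independent of $\theta$, and $\tilde S$ has bounded fourth moments. Also $\tilde S\Rightarrow\tilde S_\infty=(S,S_0)$, where $S_0\sim\mathcal N(0,(1-\delta)/2)$ is independent of $(S,Y)$.

For a finite measure $\mu$ on $\mathbb R^{r+1}$, put
$$\kappa(\tilde s,\tilde a)=e^{-\|\tilde s-\tilde a\|^2/2\delta},\qquad \mathcal G\mu(\tilde s)=\int\kappa(\tilde s,\tilde a)\,\mu(d\tilde a),\qquad \mathcal L(\mu)=\mathbb E\ln\mathcal G\mu(\tilde S_\infty).$$
Finally, let
$$\mu^*=\nu\otimes\mathcal N\big(0,\ (1-3\delta)^+/2\big).$$
The next lemma is the usual optimality condition for a mixture likelihood [14]. For the link between such likelihoods and entropy-regularized transport, see [15].

*Lemma 5:* Among measures of total mass at most one, $\mu^*$ is the unique maximizer of $\mathcal L$.

*Proof:* For $\tilde a=(a,a_0)$, the expectation $\mathbb E[\kappa(\tilde S_\infty,\tilde a)/\mathcal G\mu^*(\tilde S_\infty)]$ splits into two factors. The factor from $S$ equals $1$, because $\nu*\varphi_\delta=p$. If $\delta\le1/3$, the factor from $S_0$ equals $1$ for the same reason. If $\delta>1/3$, it equals
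$$\mathbb E\,e^{(2a_0S_0-a_0^2)/2\delta}=e^{a_0^2(1-3\delta)/4\delta^2}\le1 .$$
Thus $\ln x\le x-1$ gives $\mathcal L(\mu)\le\mathcal L(\mu^*)$.

Equality forces $\mathcal G\mu=\mathcal G\mu^*$ on the support of $\tilde S_\infty$. When $\delta=1$, it also forces $a_0=0$ for $\mu$-almost every point. Gaussian convolution is injective on finite measures. Applying this fact in $\mathbb R^{r+1}$ if $\delta<1$, and in $\mathbb R^r$ if $\delta=1$, gives $\mu=\mu^*$. Q.E.D.

Define the centered distances and their approximations by
$$\Delta_i=\|X-w_i\|^2-\rho^2(1-h^2),\qquad \Delta_i^\circ=\|\tilde S-\tilde a_i\|^2+2\delta\ln T_i .$$
Then $E(W)=d(1-h^2)+\mathbb E\min_i\Delta_i$.

*Lemma 6:* For every $y$, the maximum of $|\Delta_i-\Delta_i^\circ|$ over indices with $\min(\Delta_i,\Delta_i^\circ)\le y$ tends to zero in probability, uniformly over codebooks. The negative part of $\min_i\Delta_i$ is bounded in $L^2$.

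*Proof:* Expanding the square, and separately minimizing over $\beta_i\ge0$, gives
$$\Delta_i=\|\tilde S-\tilde a_i\|^2+2\rho\beta_iV_i/\chi,\qquad \Delta_i\ge\rho^2\big(h^2-(x_i^+)^2\big). \tag{16}$$
Let $U=\max_i(-V_i)^+$. Then $\mathbb P(U>u)\le2e^{-u}$, and (16) gives $\min_i\Delta_i\ge-\rho^2(2hU/\chi+U^2/\chi^2)$. By (11), this proves the second assertion.

For fixed $v>0$, (11) and (16) show that $V_i\ge v$ implies $\Delta_i\ge2\delta v-o_P(1)$. Lemma 1 gives the same bound for $\Delta_i^\circ$. Outside an event of arbitrarily small probability, the indices in question therefore have bounded $|V_i|$.

For these indices, $\ln T_i=V_i+o(1)$. Also $|\beta_i-\rho h|\le\|\tilde S-\tilde a_i\|$, while $\rho^2h/\chi\to\delta$ and $\rho/\chi\to0$ in probability. The identity in (16) becomes
$$\Delta_i=\Delta_i^\circ+o_P(1)\big(1+\|\tilde S-\tilde a_i\|^2\big).$$
Together with $\min(\Delta_i,\Delta_i^\circ)\le y$, this bounds $\|\tilde S-\tilde a_i\|$ and proves the first assertion. Q.E.D.

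Give the prototypes arbitrary labels $c_i$, and call $z_i=(\tilde a_i,c_i)$ the *mark* of prototype $i$. Compactify $\mathbb R^{r+1}$ by one point, at which $\kappa=0$, so that marks lie in a compact space $\mathcal M$. Let $\xi_d$ be the point process $\{(T_i,z_i)\}$ on $[0,\infty)\times\mathcal M$. Let $\mu_d$ be the empirical distribution of the $\tilde a_i$.

We use standard facts about random measures [16]. A Cox process directed by a random measure is, conditionally on that measure, a Poisson process with that intensity. Random measures with locally bounded means are tight in the vague topology. The functionals $\mathbb E\prod(1-f)$, for continuous compactly supported $f$ with values in $[0,1]$, determine the law of a point process. Mixed Poisson limits of the kind obtained next are familiar from invariant particle systems [17], [18].

*Lemma 7:* For an admissible sequence, $\mu_d\to\mu^*$ weakly. Every subsequence has a further subsequence along which $\xi_d$ converges in law to a Cox process directed by $dt\otimes\Lambda$. Here $\Lambda$ is a random measure on $\mathcal M$ whose $\tilde a$-marginal equals $\mu^*$ almost surely.

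*Proof:* Let $\mathcal E$ be a standard exponential variable independent of $\tilde S_\infty$, and put
$$\Delta_\mu=2\delta\ln\big(\mathcal E/\mathcal G\mu(\tilde S_\infty)\big).$$
Its mean is $2\delta(\mathbb E\ln\mathcal E-\mathcal L(\mu))$.

*1) Random codebooks.* Draw the $u_i$ uniformly and the $\tilde a_i$ from a compactly supported law $\mu$, all independently. For large $d$ the resulting $\beta_i$ are positive, since $h\sqrt d\to\infty$. For $\lambda\le N$,
$$\mathbb P\big(\min_i\Delta_i^\circ>2\delta\ln\lambda\mid\tilde S\big)=\big(1-\lambda\,\mathcal G\mu(\tilde S)/N\big)^N .$$
Hence $\min_i\Delta_i\Rightarrow\Delta_\mu$ by Lemma 6.

By (11) and (16), there is a constant $C$ such that
$$\min_i\Delta_i\le(\|\tilde S\|+C)^2+C(\rho/\sqrt d)(\min_iV_i)^+.$$
The function $\mathbb P(\min_iV_i>v)=(1-\tau(v)/N)^N$ is log-concave and converges to $\exp(-e^v)$. Comparing its values at $0$ and $1$ gives a uniform exponential tail. Thus $\min_i\Delta_i$ is bounded in $L^2$, and its mean converges to $\mathbb E\Delta_\mu$.

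Take $\mu$ to be $\mu^*$ conditioned on larger and larger balls. Monotone convergence for the unnormalized restrictions gives
$$\limsup\big[E^*-d(1-h^2)\big]\le\mathbb E\Delta_{\mu^*}. \tag{17}$$

*2) The given codebooks.* Define
$$v_d(\tilde s,\lambda)=\mathbb P\big(T_i>\lambda\kappa(\tilde s,\tilde a_i)\text{ for all }i\big).$$
Changing the thresholds changes this probability by at most their average absolute change. The functions $v_d$ are therefore locally equi-Lipschitz. Pass to a subsequence along which $v_d\to v$ locally uniformly and $\mu_d\to\mu$ vaguely on $\mathbb R^{r+1}$. Lemma 4 gives
$$v(\tilde s,\lambda)\ge e^{-\lambda\mathcal G\mu(\tilde s)}. \tag{18}$$

By Lemma 6, $\min_i\Delta_i$ converges in law to a variable $\Delta_\infty\in(-\infty,\infty]$ with
$$\mathbb P(\Delta_\infty>2\delta\ln\lambda)=\mathbb E\,v(\tilde S_\infty,\lambda).$$
By (18), $\Delta_\infty$ stochastically dominates $\Delta_\mu$. Admissibility, (17), Fatou's lemma with the $L^2$ bound of Lemma 6, and Lemma 5 now give
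$$\mathbb E\Delta_{\mu^*}\ge\limsup\mathbb E\min_i\Delta_i\ge\liminf\mathbb E\min_i\Delta_i\ge\mathbb E\Delta_\infty\ge\mathbb E\Delta_\mu\ge\mathbb E\Delta_{\mu^*}.$$
All these terms are equal. Hence $\mu=\mu^*$, and $\Delta_\infty$ has the law of $\Delta_{\mu^*}$. By continuity, (18) is an equality for every $\lambda>0$ and every $\tilde s$ in the support of $\tilde S_\infty$.

Since the subsequence can be extracted from any other, $\mu_d\to\mu^*$ weakly along the whole sequence, and
$$E^*=d(1-h^2)+\mathbb E\Delta_{\mu^*}+o(1). \tag{19}$$

*3) The limit is a Cox process.* Fix $\tilde s$ in the support and put $\lambda_i=\kappa(\tilde s,\tilde a_i)$. Step 2) gives equality in (14). Tightness of $\mu_d$ gives the other hypothesis of Lemma 4. Therefore the overlaps vanish.

Pass to a further subsequence along which $\xi_d\Rightarrow\xi$ and the empirical distribution of the marks converges to some $\bar\mu$. By Fatou's lemma, the mean measure of $\xi$ is at most $dt\otimes\bar\mu$.

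Let $f(t,z)\in[0,1]$ be continuous, compactly supported, and uniformly Lipschitz in $t$. Assume that $I(z)=\int f(t,z)\,dt$ is everywhere positive. The family $f(\cdot,z_i)$ is then regular. For every large $L$, Lemma 3a) gives
$$\mathbb E\prod_{(t,z)\in\xi}\big(1-f(t,z)\big)=\mathbb E\prod_{(t,z)\in\xi}\Big(1-\frac{2I(z)}L\Big(1-\frac tL\Big)^+\Big). \tag{20}$$
Define the random measure
$$\Lambda_L(dz)=\int\frac2L\Big(1-\frac tL\Big)^+\xi(dt,dz).$$
Its mean is at most $\bar\mu$. Along some sequence $L\to\infty$, it therefore converges in law to a random measure $\Lambda$, again with mean at most $\bar\mu$.

The product on the right of (20) equals $\exp(-(1+O(1/L))\int I\,d\Lambda_L)$. Hence the left side equals $\mathbb E\exp(-\int I\,d\Lambda)$. Uniform approximation removes the Lipschitz and positivity assumptions on $f$. This identifies $\xi$ as the Cox process directed by $dt\otimes\Lambda$.

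*4) The directing measure.* Let $\Lambda'$ be the $\tilde a$-marginal of $\Lambda$. Its mean is at most $\mu^*$. The compact set $\{t\le\lambda\kappa(\tilde s,\tilde a)\}$ has a boundary of zero mean measure. Its void probability therefore passes to the limit, and Step 2) gives
$$\mathbb E\,e^{-\lambda\mathcal G\Lambda'(\tilde s)}=v(\tilde s,\lambda)=e^{-\lambda\mathcal G\mu^*(\tilde s)}$$
for all $\lambda>0$ and all $\tilde s$ in the support of $\tilde S_\infty$.

By uniqueness of Laplace transforms and continuity in $\tilde s$, almost surely $\mathcal G\Lambda'=\mathcal G\mu^*$ on that support. If $\delta=1$, the bound on its mean also confines $\Lambda'$ to the hyperplane $a_0=0$. Injectivity of Gaussian convolution gives $\Lambda'=\mu^*$ in both cases. Q.E.D.

*Proof of Theorem 1:* The first assertion follows by projecting $\mu_d\to\mu^*$. For the second, work along a subsequence given by Lemma 7. The limit process $\xi$ is independent of $(\tilde S_\infty,Y)$.

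The ordering by $\Delta_i^\circ$ is the ordering by the scores $T_i/\kappa(\tilde S,\tilde a_i)$. Given $\Lambda$ and $(\tilde S_\infty,Y)$, the limiting scores form a Poisson process of rate $\mathcal G\mu^*(\tilde S_\infty)$. Their marks are independent, with common law
$$\frac{\kappa(\tilde S_\infty,\tilde a)\,\Lambda(dz)}{\mathcal G\mu^*(\tilde S_\infty)}. \tag{21}$$
This is the Poisson mapping theorem, used as in the Poisson functional representation [19].

The limiting scores are distinct, and a score at most $\lambda$ requires $t\le\lambda$. The continuous mapping theorem therefore applies to the marks of the $k$ smallest scores. By Lemma 6, these belong to the $k$ nearest prototypes with probability tending to one.

The $\tilde a$-marginal of $\Lambda$ is the product measure $\mu^*$. Hence the $a$-marginal of (21) is $Q(\cdot\mid S)$, whatever the values of $\Lambda$, $S_0$, and $Y$. The limit does not depend on the subsequence. Q.E.D.

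*Proof of Theorem 2:* Take arbitrary labels and a subsequence as above. Denote the limiting labels of the winners by $C_1,C_2,\dots$.

The denominator in (21) does not depend on $\Lambda$. Averaging over $\Lambda$ gives the joint law of $\tilde S_\infty$ and the first winner's mark $z$. Its dependence on $s$ separates as the factor
$$p(s)\,ds\cdot\frac{\varphi_\delta(s-a)}{p(s)}=\varphi_\delta(s-a)\,ds .$$
Given the entire mark, including its label, $S$ therefore has law $\mathcal N(A_1,\delta I_r)$. Given $S$, the class $Y$ has probabilities $\eta_c(S)$ independently of the mark. The limiting accuracy is thus
$$\mathbb E\,g_{C_1}(A_1)\le\mathbb E\max_cg_c(A_1). \tag{22}$$
This proves the lower bound in 1).

Labels chosen to maximize $g_c(a_i)$ attain equality in (22), because the set of pairs $(a,c)$ with $g_c(a)=\max_{c'}g_{c'}(a)$ is closed. Calibration minimizes the error for a given codebook, so it attains equality too. This proves 1).

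If the maximizer is almost surely unique, equality in (22) forces $C_1=c^*(A_1)$. By (21), each $(A_j,C_j)$ has the law of $(A_1,C_1)$, so $C_j=c^*(A_j)$ as well.

If $R>0$, then $\nu$ has a density. For $c\ne c'$, the function $g_c-g_{c'}$ is real analytic. It is not identically zero, since $\eta_c\ne\eta_{c'}$ and Gaussian convolution is injective on bounded functions. Ties therefore have $\nu$-measure zero, which completes 3).

For 2), let $B_t$ be a Brownian motion in $\mathbb R^r$ started at $m_c$ with probability $P_c$. Realize $S=B_1$ and $A_1=B_{1-\delta}$, and draw $Y$ from $\eta(B_1)$. For $\delta<\delta'$, the variables $Y,B_1,B_{1-\delta},B_{1-\delta'}$ form a Markov chain. Since $e(R)$ is the Bayes error for predicting $Y$ from $B_{1-\delta}$, it is nonincreasing in $R$.

For any measurable maximizer $c^*$,
$$e(R)-e_B=\mathbb E\big[\max_c\eta_c(S)-\eta_{c^*(A_1)}(S)\big]. \tag{23}$$
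Given $A_1$, the vector $S$ has an everywhere positive density. Each class is strictly beaten by another on an open half-space, so (23) is positive. Finally, the $\eta_c$ are Lipschitz, so $\mathbb E|g_c(A_1)-\eta_c(S)|=O(\sqrt\delta)$. Hence $e(R)\to e_B$. Q.E.D.

*Proof of Theorem 3:* Here $\delta=1$. Thus $A_j=m_c$ with conditional probability $\eta_c(S)$, and
$$g_{c'}(m_c)=\mathbb E[\eta_c(S)\eta_{c'}(S)]/P_c .$$
By symmetry, $\mathbb E\eta_c^2$ does not depend on $c$. For $c'\ne c$, the inequality $\mathbb E(\eta_c-\eta_{c'})^2>0$ then gives $\mathbb E\eta_c\eta_{c'}<\mathbb E\eta_c^2$. Hence $c^*(m_c)=c$.

By Theorem 2, the class $Y$ and the labels of the winners are, in the limit and given $S$, independent draws from $\eta(S)$. The first $k$ labels agree with probability $\gamma_k$. They agree with each other and with $Y$ with probability $\gamma_{k+1}$. This proves 1) and 2). Taking differences between levels $k$ and $k+1$ gives (8).

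Let $\varrho$ be the sum over $c$ of the laws of $\eta_c(S)$. It is a measure on $(0,1)$ that is not concentrated at one point, and
$$\gamma_k=\int u^k\,\varrho(du),\qquad \gamma_k-\gamma_{k+1}=\int u^k(1-u)\,\varrho(du).$$
By the Cauchy–Schwarz inequality, both sequences are strictly log-convex. Thus (7) and (8) decrease strictly.

Part 4) follows from the law of large numbers given $S$, since $\eta(S)$ almost surely has a unique largest entry. Q.E.D.

*Proof of Theorem 4:* One has $\eta_+(s)-\eta_-(s)=\tanh(ms)$. Hence $g_+-g_-$ is odd and strictly increasing, and $c^*(a)=\operatorname{sign}a$.

For 1), let $G$ be standard normal and let $n_\delta$ be the density of $\nu$, for $\delta<1$. By (23) and symmetry,
$$e(R)-e_B=2\sqrt\delta\int_0^\infty n_\delta(\sqrt\delta\,y)\,\mathbb E\tanh\big(m\sqrt\delta\,(G-y)^+\big)\,dy .$$
As $\delta\to0$, the densities $n_\delta$ remain bounded and $n_\delta(\sqrt\delta\,y)\to\varphi_1(m)$. Also $\int_0^\infty\mathbb E(G-y)^+dy=1/4$. Dominated convergence gives (9).

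By (9) and Theorem 2, the constant $C_m=\inf_{R\ge0}e^{2R}(e(R)-e_B)$ is positive. If $N^{2/D}$ has a finite limit inferior, extract a subsequence converging to it. That subsequence is admissible with some rate $R$, and $\varepsilon\ge C_me^{-2R}$. This proves 1).

For 2), use $p(s)=\varphi_1(s)e^{-m^2/2}\cosh(ms)$ to obtain
$$e(0)=e_{NN}=\frac12e^{-m^2/2}\int\frac{\varphi_1(s)}{\cosh(ms)}\,ds\sim\frac\pi2\cdot\frac{\varphi_1(m)}m .$$
The Gaussian tail estimate gives $e_B\sim\varphi_1(m)/m$.

For 3), take a codebook of size $\lfloor N/2\rfloor$ within $o(1)$ of the optimum for that size, perturbed so that every $a_i\ne0$. Add its mirror image under $a\mapsto-a$, and repeat one prototype if $N$ is odd.

If $S\ne0$, the nearest prototype satisfies $a_{(1)}S>0$, since otherwise its mirror image would be nearer. Labeling by $\operatorname{sign}a_i$ therefore gives the Bayes rule, and calibration does equally well.

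Adding prototypes does not increase the distortion. By Lemma 1, the cap height for size $\lfloor N/2\rfloor$ is $h'=h-(\ln2+o(1))/\chi$. Applying (19) to both sizes, and then (11), bounds the excess distortion by
$$d(h^2-h'^2)+o(1)=2\delta\ln2+o(1).$$
Q.E.D.
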